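# MOTION OF A HEAVY PARTICLE ON A ROUGH SURFACE: THE CRITICAL REGULARITY FOR AN ALMOST EVERYWHERE FLOW IS $C^{1,3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Sigma$ be the graph of a function $\Phi:\mathbf R^d\to\mathbf R$, bounded from below, whose gradient is locally Hölder continuous with exponent $\alpha$. We consider a material point sliding on $\Sigma$ under gravity and viscous friction. Its equation contains the Hessian of $\Phi$, which is here only a distribution. We prove that for $\alpha\ge 3/4$ there is, up to null sets, exactly one flow of solutions with locally bounded compression of phase space. The flows of the mollified surfaces converge to it locally in measure. Likewise, every closed $C^{1,3/4}$ submanifold of a Euclidean space has a unique geodesic flow preserving the Liouville measure. The exponent is optimal. For every $\alpha<3/4$ and $d\ge2$, we construct a $C^{1,\alpha}$ graph on which uniqueness fails for a set of initial data of positive measure, together with smooth approximations whose flows do not converge.

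## Introduction

Let $\Phi:\mathbf R^d\to\mathbf R$ and $\Sigma:=\mathrm{Graph}(\Phi)$. A unit mass constrained to $\Sigma$, with gravity $g\ge0$ and friction $\gamma\ge0$, obeys

$$(MPM)\qquad \ddot x+\gamma\dot x+\frac{g+\langle\nabla^2\Phi(x)\dot x,\dot x\rangle}{1+|\nabla\Phi(x)|^2}\,\nabla\Phi(x)=0 .$$

For $g=\gamma=0$ this is the equation of the geodesics of $\Sigma$. Cabot [4] studied (MPM), in a Hilbert space, as the mechanical system behind the heavy ball method [2]

$$(HBF)\qquad \ddot x+\gamma\dot x+g\nabla\Phi(x)=0 .$$

He obtained a unique global motion when $\Phi$ is bounded from below and $\nabla^2\Phi$ is Lipschitz continuous on bounded sets. He also singled out the Hessian as the drawback of (MPM). We ask how much of this Hessian is needed for the surface to determine the motion.

The classical answers rely on a control of curvature. Hartman [12] proved the uniqueness of geodesics on $C^2$ surfaces. Kapovitch, Lytchak and Petrunin [14] constructed an almost everywhere defined geodesic flow on convex hypersurfaces. General results on rough differential equations require more than $C^{1,\alpha}$ graphs provide. The theory of DiPerna–Lions [9] and Ambrosio [1] asks for one derivative of the vector field. For Newton's equations, Champagnat and Jabin [5] lowered this to a force in $H^{3/4}\cap L^\infty$. On a $C^{1,\alpha}$ graph with $\alpha<1$, the force in (MPM) has negative regularity and need not be a measure.

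We determine the exact threshold in the Hölder scale, in finite dimension and for $\Phi$ bounded from below.

- If $\alpha\ge3/4$, there is a unique almost everywhere defined flow with locally bounded compression. It is the limit of the flows of the mollified surfaces (Th. 2.1).
- If $\alpha<3/4$ and $d\ge2$, there is a $C^{1,\alpha}$ graph on which a set of initial data of positive measure has several solutions. Smooth approximation does not select among them (Th. 3.1).

As in [9], uniqueness concerns families of solutions which do not concentrate in phase space. We do not claim it for individual initial data.

Two facts explain the exponent. First, in suitable coordinates the metric of a $C^{1,\alpha}$ graph with $1/2<\alpha<1$ has $2\alpha$ derivatives, so the force has $2\alpha-1$. Second, half a derivative of the force suffices for uniqueness, even at the Hölder endpoint. The first fact uses a quadratic gain of the kind known in the theory of isometric embeddings [6]. The second rests on velocity averaging [10]. We borrow the positive commutator of Jabin, Lin and Tadmor [13], but estimate it along pairs of trajectories. This bounds averages of the force by other such averages, and the resulting inequality closes.

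Section 1 gives a meaning to (MPM) for $\alpha>1/2$ and constructs the coordinates. Section 2 proves existence and uniqueness of the flow. Section 3 contains the counterexample.

## 1. THE MECHANICAL PROBLEM

In Sections 1 and 2 we allow any codimension. Let $\Phi:\mathbf R^d\to\mathbf R^m$ and $\iota(x)=(x,\Phi(x))$. Let $e$ be the last basis vector of $\mathbf R^{d+m}$, and let $h=\langle\iota,e\rangle$ be the height. Thus $h=\Phi$ when $m=1$. We assume

$$(\mathcal H_\alpha)\quad\begin{cases}\Phi\text{ is }C^1\text{ and }D\Phi\text{ is }\alpha\text{-Hölder continuous on bounded sets,}\\ h\text{ is bounded from below.}\end{cases}$$

### 1.1. The equation without the Hessian

We recall Young's theorem [15]. If $\sigma+\sigma'>1$, the Riemann–Stieltjes integral $\int a\,db$ over a compact interval exists for $a\in C^\sigma$ and $b\in C^{\sigma'}$, and is a continuous bilinear form on these spaces. For exponents above $1/2$, the product rule and the associativity of the integral hold as usual.

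Let $\alpha>1/2$. A *solution* is a $C^1$ curve $x$ whose velocity is locally Hölder continuous with some exponent above $1/2$, and such that $r=\iota(x)$ satisfies

$$D\iota(x)^T\big(d\dot r+(\gamma\dot r+ge)\,dt\big)=0 \tag{1}$$

after integration over every compact interval. In other words, the reaction is normal to $\Sigma$. The role of the exponent $1/2$ in such formulas goes back to Borisov [3]; see also [8].

For smooth $\Phi$ and $m=1$, put $y=\Phi(x)$ and $\Lambda=\ddot y+\gamma\dot y+g$. Then (1) reads $\ddot x+\gamma\dot x+\Lambda\nabla\Phi=0$. The chain rule gives $\Lambda=g+\langle\nabla^2\Phi\,\dot x,\dot x\rangle-\Lambda|\nabla\Phi|^2$, so we recover (MPM).

### 1.2. Coordinates which double the exponent

**Lemma 1.1.** *Let $1/2<\alpha<1$ and $\|D\Phi\|_{C^\alpha(\mathbf R^d)}\le L$. There is a diffeomorphism $\Psi$ of $\mathbf R^d$ such that, with $X=\iota\circ\Psi$ and $G=DX^TDX$,*

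$$\|D\Psi\|_{C^\alpha}+\|(D\Psi)^{-1}\|_{C^\alpha}+\|G\|_{C^{1,2\alpha-1}}\le C(d,m,\alpha,L).$$

*Moreover, there are smooth maps $X_\ell$, with $DX_\ell$ bounded in $C^\alpha$, such that $DX_\ell\to DX$ uniformly and $G_\ell:=DX_\ell^TDX_\ell\to G$ in $C^1$ as $\ell\to0$.*

*Proof of Lemma 1.1.* For $0<\ell\le1$, let $\Phi_\ell$ be the mollification of $\Phi$ at scale $\ell$ by an even kernel. Then $D\Phi_\ell$ is bounded in $C^\alpha$, and for $k\ge0$

$$|D^{k+2}\Phi_\ell|\le C_k\ell^{\alpha-1-k},\qquad |D^k\partial_\ell\Phi_\ell|\le C_k\ell^{\alpha-k}.$$

We let each point move normally to the graph of $\Phi_\ell$ as $\ell$ varies. Set

$$\nu_\ell=(I+D\Phi_\ell D\Phi_\ell^T)^{-1}\partial_\ell\Phi_\ell,\qquad b_\ell=-D\Phi_\ell^T\nu_\ell ,$$

so that $|D^k\nu_\ell|+|D^kb_\ell|\le C_k\ell^{\alpha-k}$. Solve $\partial_\ell\Psi_\ell=b_\ell\circ\Psi_\ell$ with $\Psi_1=\mathrm{id}$. Since $\ell^{\alpha-1}$ is integrable, Gronwall's lemma bounds $D\Psi_\ell$ and its inverse. It then gives

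$$|\partial_\ell D\Psi_\ell|+|D^2\Psi_\ell|\le C\ell^{\alpha-1},\qquad |D^3\Psi_\ell|\le C\ell^{\alpha-2}. \tag{2}$$

Put $X_\ell=(\Psi_\ell,\Phi_\ell\circ\Psi_\ell)$. Then $\partial_\ell X_\ell=(b_\ell,\nu_\ell)\circ\Psi_\ell$ is orthogonal to the range of $DX_\ell$. Therefore

$$\partial_\ell (G_\ell)_{ij}=-2\langle\partial_\ell X_\ell,\partial_i\partial_jX_\ell\rangle=-2\big\langle\nu_\ell(\Psi_\ell),\,D^2\Phi_\ell(\Psi_\ell)(\partial_i\Psi_\ell,\partial_j\Psi_\ell)\big\rangle .$$

Both $\nu_\ell$ and $D^2\Phi_\ell$ carry a factor $\ell^\alpha$. Hence $|D^k\partial_\ell G_\ell|\le C\ell^{2\alpha-1-k}$ for $k=0,1,2$, and

$$|\partial_\ell DG_\ell|+|D^2G_\ell|\le C\ell^{2\alpha-2}. \tag{3}$$

Suppose that $u_1$ is bounded and that $|\partial_\ell u_\ell|+|Du_\ell|\le C\ell^{\sigma-1}$, with $0<\sigma<1$. Then $u_\ell$ converges uniformly and is bounded in $C^\sigma$. Indeed, for two points at distance $\delta\le1$, one compares $u_\ell$ with $u_{\max(\ell,\delta)}$. By (2) and (3), this applies to $D\Psi_\ell$ with $\sigma=\alpha$ and to $DG_\ell$ with $\sigma=2\alpha-1$. The maps $\Psi_\ell$ are uniformly bi-Lipschitz and converge uniformly, and their limit $\Psi$ has the required properties. $\square$

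**Proposition 1.2.** *In the setting of Lemma 1.1, let $U=h\circ\Psi$, and let $\Gamma\in C^{2\alpha-1}$ denote the Christoffel symbols of $G$. Then $x=\Psi(q)$ is a solution if and only if $q$ is of class $C^2$ and*

$$\ddot q+\gamma\dot q+\Gamma(q)(\dot q,\dot q)+g\,G(q)^{-1}\nabla U(q)=0. \tag{4}$$

*Proof of Proposition 1.2.* Let $q$ have a Hölder velocity with exponent above $1/2$, and let $r=X(q)$. We claim that

$$\langle\partial_iX(q),d\dot r\rangle=d\big(G(q)\dot q\big)_i-\tfrac12\langle\partial_iG(q)\dot q,\dot q\rangle\,dt .$$

For $X_\ell$ in place of $X$, this is the product rule. It passes to the limit by Young's theorem, since $G_\ell\to G$ in $C^1$ and $DX_\ell(q)\to DX(q)$ in $C^\sigma$ for every $\sigma<\alpha$.

Multiply (1) by the invertible Hölder matrix $D\Psi(q)^T$. We obtain the equivalent equation

$$d(G\dot q)_i=\big[\tfrac12\langle\partial_iG\,\dot q,\dot q\rangle-\gamma(G\dot q)_i-g\,\partial_iU\big]dt .$$

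Since $G$ is $C^1$, this holds exactly when $q$ is a $C^2$ solution of (4). $\square$

A sequence of smooth maps $\Phi_n$ is called an *approximation* of $\Phi$ if three conditions hold: it converges locally uniformly to $\Phi$; its heights are uniformly bounded from below; and, for some $\alpha'>1/2$, the $D\Phi_n$ are bounded in $C^{\alpha'}$ on each ball. Mollifications are an example.

**Corollary 1.3.** *Assume $(\mathcal H_\alpha)$ with $\alpha>1/2$.*

(i) *Every initial datum has at least one solution on $[0,+\infty[$. Along every solution, the energy $E=\frac12|\dot r|^2+g\,h(x)$ satisfies $\dot E=-\gamma|\dot r|^2$.*

(ii) *If $g,\gamma>0$ and a solution $x$ is bounded, then $\dot x(t)\to0$ and $\nabla h(x(t))\to0$ as $t\to+\infty$.*

(iii) *Let $x_n$ be solutions for an approximation $\Phi_n$, with bounded initial data. Then $(x_n)$ is relatively compact in $C^1([0,T])$, and its limit points are solutions for $\Phi$.*

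*Proof of Corollary 1.3.* After cutting off $\Phi$ outside a large ball, Proposition 1.2 applies. Peano's theorem for (4) gives local solutions, and differentiating $\frac12\langle G\dot q,\dot q\rangle+gU$ gives the energy law. This law bounds the speed, so solutions extend to all times.

In (ii) we have $\dot q\in L^2$. By (4), $\ddot q$ is bounded and uniformly continuous. Hence $\dot q\to0$ and $\ddot q\to0$, and (4) gives $\nabla U(q)\to0$, that is $\nabla h(x)\to0$.

In (iii) we may assume $\alpha'<1$. The curves stay in a fixed ball, with bounded speed. Lemma 1.1 and (4) bound $\ddot q_n$, so $\dot x_n=D\Psi_n(q_n)\dot q_n$ is bounded in $C^{\alpha'}$. Ascoli's theorem gives compactness, and Young's theorem allows us to pass to the limit in (1). $\square$

## 2. EXISTENCE AND UNIQUENESS OF THE FLOW

A random curve $x\in C^1([0,T])$ is called *regular* if $(x(t),\dot x(t))$ stays in a fixed bounded set and its law has a density bounded uniformly in $t$. This is the meaning of bounded compression. The Liouville measure is

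$$\mathcal L=\det(I+D\Phi^TD\Phi)\,dx\,d\dot x .$$

**Theorem 2.1.** *Assume $(\mathcal H_{3/4})$, and let $g,\gamma\ge0$.*

(i) *Two regular random solutions, defined on the same probability space and having the same initial data, coincide almost surely.*

(ii) *There is a measurable family of solutions $x_z$ on $[0,+\infty[$, defined for almost every initial datum $z\in\mathbf R^{2d}$, with the following property. For every approximation $\Phi_n$ and every $T$, the solutions for $\Phi_n$ converge to $x_z$ in $C^1([0,T])$, in measure on bounded sets of data.*

(iii) *The map $S_tz=(x_z(t),\dot x_z(t))$ sends $\mathcal L$ to $e^{d\gamma t}\mathcal L$. For $s,t\ge0$ we have $S_{t+s}=S_t\circ S_s$ almost everywhere. Every regular random solution coincides almost surely with $x_z$, where $z$ is its initial datum.*

**Corollary 2.2.** *Let $\Sigma$ be a compact $C^{1,3/4}$ submanifold of a Euclidean space, without boundary. Up to null sets, there is exactly one measurable flow $(S_t)_{t\ge0}$ on $T\Sigma$ which preserves the Liouville measure and whose trajectories are geodesics, that is, solve (1) locally with $g=\gamma=0$.*

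Both statements will follow from a result on ordinary differential equations.

**Proposition 2.3.** *Consider the equation*

$$\ddot q=\sum_a F^a(q)\,P^a(\dot q), \tag{5}$$

*where the sum is finite, the $F^a:\mathbf R^d\to\mathbf R$ are locally $\frac12$-Hölder continuous, and the $P^a:\mathbf R^d\to\mathbf R^d$ are smooth. Two regular random solutions on the same probability space, with the same initial data, coincide almost surely.*

### 2.1. Averages of the force along trajectories

We begin the proof of Proposition 2.3. Constants may depend on $d$, $T$, the equation, and the bounds in the definition of regularity. In particular, $|\ddot q|\le C$.

We may assume that the $F^a$ have compact support. Take a Littlewood–Paley decomposition $F^a=\sum_{i\ge1}F^a_i$ into real functions with Fourier supports in

$$\mathcal A_1=\{|k|\le4\},\qquad \mathcal A_i=\{2^{i-1}\le|k|\le2^{i+1}\}\quad(i\ge2).$$

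Hölder continuity and Bernstein's inequality give, for all multi-indices $\beta$,

$$\|\partial^\beta F_i^a\|_2+\|\partial^\beta F_i^a\|_\infty\le C\,2^{-i/2}\,2^{(i+1)|\beta|}. \tag{6}$$

For a solution $q$ and an interval $I\subset[0,T]$ of length at most $1$, define

$$Y_I(f)=\sup_{J\subset I}\Big|\int_Jf(q(t))\,dt\Big|,$$

where $J$ ranges over intervals. Then set

$$W_{I,i}=2^i\sum_{a,\beta}\frac{(6\cdot2^{-i})^{|\beta|}}{\beta!}\,Y_I(\partial^\beta F^a_i),\qquad Z_{I,j}=1+\sum_{i\ge1}\min(1,2^{j-i})\,W_{I,i}.$$

By (6), $W_{I,i}\le C|I|2^{i/2}$. Thus $Z_{I,j}$ is finite, and it is nondecreasing in $j$. The next claim shows that it acts as a Lipschitz constant at scale $2^{-j}$. In this section, primes refer to a second solution $q'$, and we write $\xi=q-q'$ and $u=\dot\xi$.

**Claim 2.4.** *Let $K\subset I$ be an interval on which $|\xi|\le3\cdot2^{-j}$, and suppose that $\int_K|u|\le3\cdot2^{-j}$. Then the oscillation of $u$ on $K$ is at most $C_12^{-j}(Z_{I,j}+Z'_{I,j})$.*

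*Proof of Claim 2.4.* Omitting the index $a$, we have

$$\dot u=F(q)\big(P(\dot q)-P(\dot q')\big)+\sum_i\big(F_i(q)-F_i(q')\big)P(\dot q').$$

The first term contributes at most $C\int_K|u|\le C2^{-j}$. For the others, integration by parts gives, for a weight $\omega$ on an interval $J\subset I$,

$$\Big|\int_Jf(q)\,\omega\,dt\Big|\le Y_I(f)\,\big(\sup|\omega|+\mathrm{Var}\,\omega\big).$$

The weight $P(\dot q')$ is bounded and has bounded variation. Hence a term with $i>j$ contributes at most $C2^{-i}(W_{I,i}+W'_{I,i})$.

For $i\le j$, expand $F_i(q)-F_i(q')=\sum_{\beta\ne0}\xi^\beta\partial^\beta F_i(q')/\beta!$. On $K$,

$$\sup|\xi^\beta|+\mathrm{Var}\,\xi^\beta\le(1+|\beta|)(3\cdot2^{-j})^{|\beta|}\le2^{i-j}(6\cdot2^{-i})^{|\beta|}.$$

This term therefore contributes at most $C2^{-j}W'_{I,i}$. Summing over $i$ proves the claim. $\square$

**Claim 2.5.** *Let $q$ be a regular random solution, $I$ an interval of length $\tau\le1$, and $\mathcal E$ any event. If $f\in L^2$ is real and has Fourier support in $\mathcal A_j$, then*

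$$\big(\mathbb E[1_{\mathcal E}Y_I(f)]\big)^2\le C\,j\,2^{-j}\,\tau\,\|f\|_2^2\,\mathcal M,\qquad\text{where }\mathcal M=\mathbb E\big[1_{\mathcal E}(1+\tau Z_{I,j})\big].$$

*Proof of Claim 2.5.* Put $\ell=2^{-j}$, $w=\ell/\tau$ and $Z=Z_{I,j}$. Since $q(t)$ has a bounded density, the left side is at most $C\tau^2\|f\|_2^2\,\mathbb P(\mathcal E)$. This suffices when $w\ge1/2$. We now assume $w<1/2$, so that $j\ge2$.

*Step 1: duality.* Choose measurably an interval $J\subset I$ and a sign $\epsilon$ such that $\epsilon\int_Jf(q)\,dt\ge Y_I(f)/2$. Let $\psi_t$ be the density of the image of the signed measure $\epsilon1_{\mathcal E}1_J(t)\,\mathbb P$ under $(q(t),\dot q(t))$. Let $\rho_t$ be the integral of $\psi_t$ over the velocity variable. Then $\|\psi_t\|_2^2\le C\,\mathbb P(\mathcal E)$, and

$$\mathbb E[1_{\mathcal E}Y_I(f)]\le2\int_I\!\int f\rho_t\,dq\,dt .$$

By the Plancherel and Cauchy–Schwarz theorems, it is enough to prove

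$$\int_I\int_{\mathcal A_j}|\hat\rho_t(k)|^2\,dk\,dt\le Cj\ell\,\mathcal M. \tag{7}$$

*Step 2: a positive commutator.* Choose a radial $\phi\in C^2$, supported in the unit ball, with $\hat\phi(\eta)$ comparable to $(1+|\eta|^2)^{-d-2}$. One may take the inverse Fourier transform of this last function and multiply it by $\chi*\chi$, where $\chi$ is a radial bump with small support. For $w\le\theta\le1$, set

$$M_\theta(\xi,u)=(\ell\theta)^{-d}\,\nabla\phi(\xi/\ell)\cdot\nabla\phi(u/\theta),$$

$$Q_\theta(t)=\iint\psi_t(z)\psi_t(z')\,(u\cdot\nabla_\xi M_\theta)(z-z')\,dz\,dz'.$$

Let $\mu(\eta)=\int_w^1\hat\phi(\theta\eta)\,d\theta$. The Fourier transform of $\int_w^1u\cdot\nabla_\xi M_\theta\,d\theta/\theta$ is

$$\ell\,\hat\phi(\ell k)\;k\cdot\nabla_\eta\big[(k\cdot\eta)\mu(\eta)\big].$$

The function $\mu$ is radial and satisfies $\mu+\eta\cdot\nabla\mu=\hat\phi(\eta)-w\hat\phi(w\eta)$. If $\varphi$ is the angle between $k$ and $\eta$, the transform therefore equals

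$$\ell|k|^2\hat\phi(\ell k)\Big[\mu(\eta)\sin^2\varphi+\big(\hat\phi(\eta)-w\hat\phi(w\eta)\big)\cos^2\varphi\Big].$$

Since $w<1/2$, the bracket is at least $c\hat\phi(\eta)-Cw$. The prefactor lies between $0$ and $C/\ell$, and is at least $c/\ell$ on $\mathcal A_j$.

The velocities are bounded. Testing $\psi_t$ against a smooth cutoff equal to $1$ on their range gives $|\hat\rho_t(k)|^2\le C\int|\hat\psi_t(k,\eta)|^2\hat\phi(\eta)\,d\eta$. Consequently

$$\frac c\ell\int_{\mathcal A_j}|\hat\rho_t|^2\,dk\le\int_w^1Q_\theta(t)\,\frac{d\theta}\theta+\frac C\tau\,\mathbb P(\mathcal E).$$

As $\log(1/w)\le j$, inequality (7) will follow from

$$\Big|\int_IQ_\theta(t)\,dt\Big|\le C\mathcal M\qquad(w\le\theta\le1). \tag{8}$$

*Step 3: pairs of trajectories.* Let $(q',\mathcal E',J',\epsilon')$ be an independent copy of $(q,\mathcal E,J,\epsilon)$. Then

$$\int_IQ_\theta\,dt=\mathbb E\Big[\epsilon\epsilon'1_{\mathcal E}1_{\mathcal E'}\int_{J\cap J'}(u\cdot\nabla_\xi M_\theta)(\xi(t),u(t))\,dt\Big].$$

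Cut $I$ into $\lceil\tau\theta/\ell\rceil\le2\tau\theta/\ell$ equal intervals $K=[t_0,t_1]$, each of length at most $\ell/\theta$. Put

$$H(t)=(\ell\theta)^{-d}\,1_{\{|\xi(t)|\le3\ell,\ |u(t)|\le2\theta\}},\qquad H_K=H(t_0)+H(t_1)+\frac1{|K|}\int_KH\,dt,$$

$$R_K=\int_Ku\cdot\nabla_\xi M_\theta\,dt-\big[M_\theta(\xi,u)\big]_{t_0}^{t_1}.$$

By the density bound, the conditional expectation of $H_K$ given either copy is at most $C$. Also $|M_\theta|\le CH$ and $|u\cdot\nabla_\xi M_\theta|\le C\theta H/\ell$, so $|R_K|\le CH_K$. We improve this to

$$|R_K|\le C\,\frac\ell\theta\,(Z+Z')\,H_K. \tag{9}$$

To prove (9), we may assume $C_1\ell(Z+Z')\le\theta/2$. We may also assume that $|\xi(t_*)|\le\ell$ and $|u(t_*)|\le\theta$ at some $t_*\in K$, since otherwise $R_K=0$. As long as the integral of $|u|$ between $t_*$ and $t\in K$ is at most $2\ell$, Claim 2.4 gives

$$|u(t)-u(t_*)|\le C_1\ell(Z+Z')\le\theta/2 .$$

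That integral is then at most $3\ell/2$. By continuity these bounds hold on all of $K$, and $H=(\ell\theta)^{-d}$ there.

With $A=\nabla\phi(\xi/\ell)$ and $B=\nabla\phi(u/\theta)$, we have

$$(\ell\theta)^dR_K=\int_K\dot A\cdot B\,dt-[A\cdot B]_{t_0}^{t_1}.$$

This expression is unchanged when $B$ is replaced by $B-B(t_*)$. Since $\sup|A|+\int_K|\dot A|\le C$, we obtain (9).

The interval $J\cap J'$ consists of consecutive intervals $K$ and at most two fragments. The boundary terms telescope. The integral over $J\cap J'$ is therefore bounded by

$$\sum_K|R_K|+C\sum\nolimits^*H_K,$$

where $\sum^*$ runs over the intervals containing an endpoint of $J$ or $J'$. There are at most eight of these, and each is selected by one copy alone. They contribute at most $C\,\mathbb P(\mathcal E)$ to the expectation. By (9), the first sum contributes at most

$$C\,\frac{\tau\theta}\ell\cdot\frac\ell\theta\;\mathbb E[1_{\mathcal E}Z].$$

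This proves (8). $\square$

We now apply this estimate to the force itself.

**Claim 2.6.** *Divide $[0,T]$ into intervals $I$ of equal length $\tau\le1$. Let $\mathcal E_I$ be events, and let $p=\tau\sum_I\mathbb P(\mathcal E_I)$. Then, for every $j\ge1$,*

$$\sum_I\mathbb E[1_{\mathcal E_I}Z_{I,j}]\le\frac p\tau+Cj\Big(\sqrt{jp/\tau}+j^2\tau\Big).$$

*Proof of Claim 2.6.* Let $a_j=\sum_I\mathbb E[1_{\mathcal E_I}W_{I,j}]$. By (6) and Claim 2.5,

$$\mathbb E[1_{\mathcal E_I}W_{I,j}]\le C\Big(j\tau\,\mathbb E\big[1_{\mathcal E_I}(1+\tau Z_{I,j})\big]\Big)^{1/2}.$$

Summing over the $T/\tau$ intervals with the Cauchy–Schwarz inequality, we find

$$a_j^2\le Cj\Big(\frac p\tau+\tau\sum_i\min(1,2^{j-i})\,a_i\Big). \tag{10}$$

For $\delta>0$, let $\omega_j=\sqrt{jp/\tau}+j^2\tau+\delta2^{j/2}$. Since $a_j\le C2^{j/2}$, the number $M=\sup_ja_j/\omega_j$ is finite. Moreover $\sum_i\min(1,2^{j-i})\omega_i\le Cj\omega_j$. Thus (10) gives

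$$a_j^2\le C(\omega_j^2+Mj^2\tau\,\omega_j)\le C(1+M)\omega_j^2 .$$

Hence $M^2\le C(1+M)$, and $M$ is bounded independently of $\delta$. Let $\delta\to0$ and insert the bound on $a_i$ in the definition of $Z_{I,j}$. $\square$

### 2.2. Uniqueness

*Proof of Proposition 2.3.* Let $q,q'$ now be the two given solutions. As in [7], we estimate the logarithm of their distance. If they separate, they must cross infinitely many ranges of scales in finite time. We show that a fast crossing is unlikely.

For $n=4,16,64,\dots$, set $N_n=|\xi|+|u|/n$ and $\Omega_n=\{\max_{[0,T]}N_n\ge2^{-n}\}$. Then $\mathbb P(\Omega_n)\to\mathbb P(q\not\equiv q')$.

On $\Omega_n$, let $t^+$ be the first time at which $N_n=2^{-n}$, and $t^-$ the last earlier time at which $N_n=2^{-2n}$. Put $L_n=[t^-,t^+]$, and $L_n=\emptyset$ outside $\Omega_n$. If $\tilde n\ge4n$, then on $L_{\tilde n}$ we have $N_n\le(\tilde n/n)2^{-\tilde n}<2^{-2n}$. The intervals $L_n$ are therefore disjoint, and $\mathbb E|L_n|\to0$.

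Fix $\varepsilon\in\,]0,1[$. For large $n$, divide $[0,T]$ into intervals $I$ of equal length $\tau$, with $\varepsilon/2\le n\tau\le\varepsilon$. Let $\mathcal E_I=\{I\cap L_n\ne\emptyset\}$. The number $p$ of Claim 2.6 satisfies $p\le\mathbb E|L_n|+2\tau\to0$.

Let us bound the growth of $N_n$ on $I\cap L_n$. Put

$$\lambda=n+2C_1(Z_{I,2n}+Z'_{I,2n}),\qquad \tilde N=\max\big(|\xi|,\ |u|/\lambda,\ 2^{-2n}\big).$$

On $L_n$ we have $\tilde N\le N_n\le(2\lambda/n)\tilde N$. Given $t_0\in I\cap L_n$, choose $j\in[n,2n]$ such that $2^{-j-1}<\tilde N(t_0)\le2^{-j}$.

Let $t\in I\cap[t_0,t_0+1/\lambda]$. As long as $\int_{t_0}^t|u|\le2\cdot2^{-j}$, Claim 2.4 gives $|u(t)|\le\frac32\lambda2^{-j}$. The integral is then at most $\frac32\cdot2^{-j}$, so this condition never fails. Hence $\tilde N(t)\le6\tilde N(t_0)$.

Iterating, we see that $\log N_n$ increases on $I\cap L_n$ by at most

$$(1+\lambda\tau)\log6+\log(2\lambda/n)\le C\lambda/n .$$

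Its total increase on $L_n$ is $n\log2$. Thus

$$1_{\Omega_n}\le C\sum_I1_{\mathcal E_I}\Big(\frac1n+\frac{Z_{I,2n}+Z'_{I,2n}}{n^2}\Big).$$

Claim 2.6, applied to each of the two solutions, yields

$$\mathbb P(\Omega_n)\le C\Big(\frac p{n\tau}+\sqrt{\frac p{n\tau}}+n\tau\Big).$$

Letting $n\to\infty$ gives $\mathbb P(q\not\equiv q')\le C\varepsilon$. Since $\varepsilon$ is arbitrary, the proposition follows. $\square$

### 2.3. Construction of the flow

*Proof of Theorem 2.1.*

*Proof of (i).* Cut off $\Phi$ outside a ball containing the trajectories, and apply Proposition 1.2 with $\alpha=3/4$. Since $\Gamma\in C^{1/2}$, equation (4) has the form (5). By Fubini's theorem, the map $(q,\dot q)\mapsto(\Psi(q),D\Psi(q)\dot q)$ changes Lebesgue measure by the factor $(\det D\Psi)^2$. It therefore preserves regularity, and Proposition 2.3 applies.

*Proof of (ii).* For the smooth surface $\Phi_n$, the equations in position and momentum have divergence $-d\gamma$. Their flow is complete by the energy law, and sends the Liouville measure $\mathcal L_n$ to $e^{d\gamma t}\mathcal L_n$. Let $z$ be uniformly distributed in a ball. The corresponding solutions $x_n$ are then regular, with bounds independent of $n$.

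We conclude as in [11]. By Corollary 1.3 (iii), the laws of the pairs $(x_n,x_k)$ are tight in $C^1([0,T])^2$. Each limit point as $n,k\to\infty$ is the law of two regular random solutions for $\Phi$ with the same initial data. By (i), it is carried by the diagonal. Hence $(x_n)$ is a Cauchy sequence in probability.

Interlacing two approximations shows that the limit does not depend on the approximation. Letting $T$ and the ball increase defines $x_z$.

*Proof of (iii).* Let $h_0$ be a common lower bound for the heights. The energy law gives $\dot E\ge-2\gamma(E-gh_0)$. The preimages of a bounded set under the smooth flows at time $t$ thus lie in a fixed bounded set. We may therefore pass to the limit in the Liouville identity, tested against continuous functions with compact support.

It follows that $x_z$ is regular whenever $z$ is bounded and has a bounded density. The last assertion of (iii) then follows from (i). Applied to the curve $t\mapsto x_z(s+t)$, it gives the semigroup property. $\square$

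*Proof of Corollary 2.2.* Speed is conserved, so we may restrict to speeds at most $V$. Choose $\delta>0$ such that every intrinsic ball of radius $3\delta$ lies in a piece of $\Sigma$ which is a graph in suitable orthonormal coordinates. Extend these pieces to entire graphs by a cutoff. Condition (1) does not depend on the choice of graph, since two tangent frames differ by an invertible Hölder matrix.

Take finitely many of these balls whose concentric balls of radius $\delta$ cover $\Sigma$. For $t\le\delta/V$, the flows of the graphs agree almost everywhere on the overlaps of the balls of radius $2\delta$, by Theorem 2.1 (i). They define $S_t$. The preimage of a set lying over a ball of radius $\delta$ is computed in a single graph, so $S_t$ preserves the Liouville measure. We extend $S_t$ by composition.

For uniqueness, apply Theorem 2.1 (i) on successive time intervals of length $\delta/V$, conditioning on the ball in which each portion starts. $\square$

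## 3. LOSS OF UNIQUENESS BELOW THE EXPONENT 3/4

We return to $m=1$. It suffices to treat $\alpha>1/2$, since the examples then belong to all the weaker Hölder classes as well.

**Theorem 3.1.** *Let $d\ge2$, $g,\gamma\ge0$ and $1/2<\alpha<3/4$. There exist a function $\Phi$, smooth outside a hyperplane and of arbitrarily small norm in $C^{1,\alpha}(\mathbf R^d)$, and smooth functions $\Phi_n\to\Phi$ in this norm, with the following properties.*

(i) *The solutions for $\Phi_n$, viewed in $C^1([0,3])$, do not converge locally in measure with respect to the initial data.*

(ii) *Every datum in some set of positive measure has at least two solutions for $\Phi$. There are also two regular random solutions which have the same initial data and differ with positive probability.*

We take $\Phi$ to depend on two coordinates $(s,z)$. The other coordinates decouple, so we may assume $d=2$. In this section a prime denotes $d/ds$.

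The surface is flat except on a sequence of thin corrugated strips, which we call lenses. Each lens amplifies a small difference between two trajectories until the next, coarser lens can detect it.

### 3.1. Deflection by one lens

Fix $0<\kappa<\min(1/10,\,3/4-\alpha)$. Fix also a smooth function $\chi$, supported in $]-1/2,1/2[$ and equal to $1$ on $[-1/4,1/4]$. For small $\ell>0$ and a phase $\vartheta$, set $A=\ell^{3/4-\kappa}$, $\rho=\ell^{2\kappa}$ and

$$\Phi_{\ell,\vartheta}(s,z)=A\ell\,\chi(s/\rho)\sin a\,\cos b,\qquad a=\frac s\ell,\qquad b=\frac1\ell\Big(z-\frac{s^2}{2\rho}\Big)+\vartheta .$$

The gradient of this function is $O(A)$ and its Hessian is $O(A/\ell)$. Hence

$$\|\Phi_{\ell,\vartheta}\|_{C^{1,\alpha}}\le C\ell^{3/4-\kappa-\alpha}. \tag{11}$$

**Lemma 3.2.** *Fix $V\ge1$, and let $\ell$ be small enough. Suppose that a particle reaches the lens from the left along the line $z=y+\lambda s$, with $|\lambda|\le1/8$ and speed in $[1,V]$. Then it crosses the lens with slope $\lambda+O(\ell^{1-\kappa})$. It leaves along a line $z=y_++\lambda_+s$, where $y_+=y+O(\ell)$ and*

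$$\lambda_+=\lambda-\frac{\sqrt\pi}4(1+\lambda^2)\,\ell^{1-\kappa}\sin\Big(\frac{2u}\ell+2\vartheta-\frac\pi4\Big)+O(\ell),\qquad u=y+\frac{\rho\lambda^2}2 .$$

*The errors are uniform in $y$, $\lambda$, $\vartheta$ and the speed.*

*Proof of Lemma 3.2.* Write $\Phi=\Phi_{\ell,\vartheta}$. With $s$ as the parameter, (MPM) gives

$$z''=\frac{(z'\Phi_s-\Phi_z)\big(g\,\dot s^{-2}+\Phi_{ss}+2z'\Phi_{sz}+z'^2\Phi_{zz}\big)}{1+|\nabla\Phi|^2}. \tag{12}$$

Put $\zeta=z-y-\lambda s$. We work on the maximal initial part of $[-\rho/2,\rho/2]$ on which $|\zeta'|\le\ell^{1-2\kappa}$. There $\zeta/\ell$ has variation at most $1$. By the energy law, the speed $|\dot r|$ stays above $1/2$ and is uniformly Lipschitz in $s$. Also $\dot s^{-2}=(1+\lambda^2)|\dot r|^{-2}+O(\ell^{1-2\kappa})$.

Let $\sigma=s/\rho$ and $\mu=\lambda-\sigma$, so that $|\mu|\le5/8$. Define

$$P=\chi(\sigma)\big[(1+\lambda\sigma)\sin a\sin b+\lambda\cos a\cos b\big],$$

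$$Q=\chi(\sigma)\big[(1+\mu^2)\sin a\cos b+2\mu\cos a\sin b\big].$$

Since $\ell/\rho=\ell^{1-2\kappa}$, differentiation gives

$$z'\Phi_s-\Phi_z=A\big(P+O(\ell^{1-2\kappa})\big),\qquad \Phi_{ss}+2z'\Phi_{sz}+z'^2\Phi_{zz}=-\frac A\ell\big(Q+O(\ell^{1-2\kappa})\big).$$

As $\kappa<1/10$, equation (12) becomes

$$\zeta''=-\frac{A^2}\ell\,PQ+Ag\,\frac{1+\lambda^2}{|\dot r|^2}\,P+O(\ell). \tag{13}$$

The mean of $PQ$ with respect to $a$ is $c_0(\sigma)\sin2b$, where

$$c_0(\sigma)=\tfrac14\chi(\sigma)^2\big[(1+\lambda\sigma)(1+\mu^2)+2\lambda\mu\big],\qquad c_0(\lambda)=\tfrac14(1+\lambda^2).$$

Every other explicit term of (13) has the form $A^2\ell^{-1}\omega(s)e^{i(ja+kb)}$. Here $j\ne0$, $|k|\le|j|\le2$, and $\omega$ is uniformly bounded with uniformly bounded variation.

Write $b=b_0+\zeta/\ell$, where

$$2b_0=\frac{2u}\ell+2\vartheta-\frac{(s-\rho\lambda)^2}{\ell\rho},$$

and absorb $e^{ik\zeta/\ell}$ into $\omega$. The derivative of $ja+kb_0$ is $(j+k\mu)/\ell$, which is monotone and has modulus at least $3/(8\ell)$. After integration by parts, these terms contribute $O(A^2)=O(\ell)$ to $\zeta'$.

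The integral of $e^{2ib_0}$ over any interval is a Fresnel integral, of size $O(\sqrt{\ell\rho})$. The remaining term thus contributes $O(A^2\ell^{-1}\sqrt{\ell\rho})=O(\ell^{1-\kappa})$. We obtain $|\zeta'|\le C\ell^{1-\kappa}$. For small $\ell$ this improves the assumed bound, so it holds throughout the lens.

Consequently $y_+-y=O(\rho\,\ell^{1-\kappa})=O(\ell)$, and the variation of $\zeta/\ell$ is in fact $O(\ell^\kappa)$. Replacing $b$ by $b_0$ in the remaining term therefore changes its contribution by $O(\ell)$. Finally, stationary phase gives

$$\int c_0(s/\rho)\,e^{2ib_0}\,ds=c_0(\lambda)\sqrt{\pi\ell\rho}\;e^{i(2u/\ell+2\vartheta-\pi/4)}+O(\ell).$$

Taking the imaginary part and multiplying by $-A^2/\ell$ proves the lemma. $\square$

### 3.2. A cascade of lenses

*Proof of Theorem 3.1.* Let $\ell_1$ be small, and set $\ell_{k+1}=\ell_k^{1+\kappa/2}$ and $\rho_k=\ell_k^{2\kappa}$. Let the phases $\vartheta_k$ be independent and uniform on $[0,2\pi]$. Define

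$$\Phi_n(s,z)=\sum_{k=1}^n\Phi_{\ell_k,\vartheta_k}(s-2^{-k},z),\qquad \Phi=\lim_{n\to\infty}\Phi_n .$$

For small $\ell_1$ we have $\rho_k\le2^{-k-4}$, so the lenses are disjoint. By (11), the series converges in $C^{1,\alpha}$ and its norm is as small as we wish. Its sum is smooth outside $\{s=0\}$.

Put $V_0=1+3(\gamma+g)$. Let $\mathbf m$ be the uniform probability on the set of data such that

$$-1\le s\le-\tfrac12,\qquad 0\le z\le1,\qquad |\dot z|\le\dot s/16,\qquad V_0\le|\dot x|\le2V_0 .$$

While the speed is at least $1$, it changes by at most $\gamma+g$ per unit length. For small $\ell_1$, the changes of slope in Lemma 3.2 add up to less than $1/16$. Applying that lemma successively, we see that the particle crosses lenses $n,n-1,\dots,1$ of $\Phi_n$ with slope at most $1/8$ in modulus. It reaches $s=1$ after a path of length less than $3$, with speed in $[1,3V_0]$, hence before time $3$.

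Fix a datum and $n\ge2$. We compare the solutions $x_n$ and $x_{n-1}$ for $\Phi_n$ and $\Phi_{n-1}$. For a line $z=y+\lambda s$ arriving at lens $k$, the quantity in Lemma 3.2 is

$$u_k=y+2^{-k}\lambda+\rho_k\lambda^2/2 .$$

For $k<n$, let $\Delta_k$ be the difference between the values of $u_k$ for the two solutions. Consider the event

$$\mathcal G_k=\big\{\mathrm{dist}(\Delta_k,\pi\ell_k\mathbf Z)\ge\ell_{k+1}\big\}.$$

Let $2\le k\le n$, and condition on $\vartheta_{k+1},\dots,\vartheta_n$. These phases determine both lines arriving at the position of lens $k$. A deflection $\lambda_+-\lambda$ at that lens changes $u_{k-1}$ by

$$(2^{-k}+\rho_{k-1}\lambda)(\lambda_+-\lambda)+O(\ell_k),$$

and the first factor is at least $2^{-k-1}$. By Lemma 3.2,

$$\Delta_{k-1}=D+R\sin(2\vartheta_k+\varphi)+O(\ell_k), \tag{14}$$

where $D$, $R\ge0$ and $\varphi$ do not depend on $\vartheta_k$.

If $k=n$, only one of the particles is deflected, and $R\ge c2^{-k}\ell_k^{1-\kappa}$. If $k<n$, then $R=|R_1e^{2i\Delta_k/\ell_k}-R_2|$ with $R_1,R_2\ge c2^{-k}\ell_k^{1-\kappa}$. Hence $R\ge2\min(R_1,R_2)\,|\sin(\Delta_k/\ell_k)|$. For $k=n$, and on $\mathcal G_k$ for $k<n$, we conclude that

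$$R\ge c\,2^{-k}\ell_k^{1-\kappa/2}. \tag{15}$$

A sinusoid with amplitude $R$ and uniform phase falls within $\delta$ of a translate of $L\mathbf Z$ with probability at most $C(\sqrt{\delta/R}+\delta/L)$. Indeed, each interval of length $2\delta$ has probability $O(\sqrt{\delta/R})$. The density increases towards both ends of its range. So every such interval, apart from a bounded number, has at most $C\delta/L$ times the probability of the next period on its outer side.

We apply this to (14), with $\delta=C\ell_k$ and $L=\pi\ell_{k-1}$. Whenever (15) holds, $\mathcal G_{k-1}$ fails with conditional probability at most

$$C\big(2^{k/2}\ell_k^{\kappa/4}+\ell_{k-1}^{\kappa/2}\big).$$

For small $\ell_1$, these numbers sum to less than $1/4$. Thus $|\Delta_1|\ge\ell_2$ with probability at least $3/4$, for every $n$ and every datum.

Consider the time at which $x_n$ crosses $s=3/8$. Either $x_{n-1}$ is then at distance at least $1/16$ from it, or both particles lie in the flat strip between lenses $2$ and $1$. In that strip $u_1$ is a Lipschitz function of position and velocity. Hence $|\Delta_1|\ge\ell_2$ implies

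$$\|x_n-x_{n-1}\|_{C^1([0,3])}\ge c_1, \tag{16}$$

with $c_1>0$ independent of $n$.

Let $B_n$ be the set of data satisfying (16). By Fubini's theorem, the mean of $\mathbf m(B_n)$ over the phases is at least $3/4$. By Fatou's lemma, we can fix the phases so that $\limsup_n\mathbf m(B_n)\ge3/4$. This proves (i).

The data belonging to infinitely many $B_n$ have $\mathbf m$-measure at least $3/4$. By Corollary 1.3 (iii), each of them has two solutions for $\Phi$ at distance at least $c_1$. Finally, take a limit point of the laws of $(x_n,x_{n-1})$ under $\mathbf m$, along a subsequence realizing the upper limit. Both components are regular, by Liouville's theorem for $\Phi_n$. They solve (1), have the same initial data, and differ with probability at least $3/4$. This proves (ii). $\square$

**Further remarks.** Proposition 2.3 applies directly to (HBF), whose regular solutions are therefore unique as soon as $\Phi$ is locally $C^{1,1/2}$. On the surfaces of Theorem 3.1, the heavy ball method has this uniqueness property, while the mechanical system from which it is derived does not.

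Two questions remain open here. We do not know whether, for $3/4\le\alpha<1$, almost every datum has only one solution among all solutions of (1). Moreover, our proofs use Lebesgue measure in phase space, so they do not cover the infinite-dimensional setting of [4].

## References

[1] L. Ambrosio, Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* **158** (2004) 227–260.

[2] H. Attouch, X. Goudou and P. Redont, The heavy ball with friction method. I. The continuous dynamical system. *Commun. Contemp. Math.* **2** (2000) 1–34.

[3] Yu.F. Borisov, The parallel translation on a smooth surface, I–IV. *Vestnik Leningrad. Univ.* **13–14** (1958–1959).

[4] A. Cabot, Motion with friction of a heavy particle on a manifold. Applications to optimization. *M2AN Math. Model. Numer. Anal.* **36** (2002) 505–516.

[5] N. Champagnat and P.-E. Jabin, Well posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. Partial Differential Equations* **35** (2010) 786–816.

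[6] S. Conti, C. De Lellis and L. Székelyhidi Jr., $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, in *Nonlinear Partial Differential Equations*. Abel Symp. **7**, Springer (2012) 83–116.

[7] G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* **616** (2008) 15–46.

[8] C. De Lellis and D. Inauen, $C^{1,\alpha}$ isometric embeddings of polar caps. *Adv. Math.* **363** (2020) 106996.

[9] R.J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* **98** (1989) 511–547.

[10] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **76** (1988) 110–125.

[11] I. Gyöngy and N. Krylov, Existence of strong solutions for Itô's stochastic equations via approximations. *Probab. Theory Related Fields* **105** (1996) 143–158.

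[12] P. Hartman, On the local uniqueness of geodesics. *Amer. J. Math.* **72** (1950) 723–730.

[13] P.-E. Jabin, H.-Y. Lin and E. Tadmor, Commutator method for averaging lemmas. arXiv:2003.05047.

[14] V. Kapovitch, A. Lytchak and A. Petrunin, Metric-measure boundary and geodesic flow on Alexandrov spaces. *J. Eur. Math. Soc.* **23** (2021) 29–62.

[15] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** (1936) 251–282.
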